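# A Wilks Theorem for Cointegrated Recursive Gaussian SVARs with Lipschitz Nonlinearities of Known Form

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study likelihood inference in cointegrated nonlinear SVARs that are linear in finitely many known Lipschitz functions of the data. The shocks are Gaussian, the contemporaneous block is recursive, and the dynamics satisfy a stability condition implied by the usual joint spectral radius bounds. The class includes the Gaussian version of the censored and kinked SVAR studied by Duffy and Jiao (2026). No homogeneity or integrability is required of the nonlinearities, and there may be any number of common trends. We assume that the smallest eigenvalue of the design matrix outgrows every power of $\log n$. Then $t$ statistics are asymptotically standard normal, and likelihood ratio and Wald statistics for linear restrictions are asymptotically $\chi^2$, for short- and long-run parameters alike. The cointegrating rank is consistently estimable, and can be tested using the original critical values of Breitung (2002). These results hold even though sample moments need not converge in distribution. The proof conditions on a sparse skeleton of the sample path.

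## 1 Introduction

The cointegrated VAR owes much of its usefulness to two results. The Granger–Johansen representation theorem says when the model generates common stochastic trends. The likelihood theory of Johansen (1991) and Phillips (1991) says that, once the number of trends has been imposed, inference on the parameters can use normal and $\chi^2$ critical values.

Occasionally binding constraints have created a demand for SVARs that are nonlinear in the *levels* of trending series (Mavroeidis, 2021; Aruoba et al., 2022). The representation theorem has been extended to the censored and kinked SVAR (CKSVAR) by Duffy, Mavroeidis and Wycherley (2023), and to the general model

$$f_0(z_t)=c+\sum_{i=1}^k f_i(z_{t-i})+u_t \tag{1.1}$$

by Duffy and Mavroeidis (2024). To our knowledge, the likelihood theory has no counterpart for (1.1).

Duffy and Jiao (2026) pose the problem of inference in (1.1), and take a first step by constructing a rank test for the CKSVAR. They also identify the main obstacle: neither the differences nor the equilibrium errors are stationary. They overcome it with a law of large numbers (LLN) that approximates these series by one linear process in each of the two regimes. For general Lipschitz $f_i$, no such LLN is true. In the example of Section 4.2, even $n^{-1}\sum_t(\Delta z_t)^2$ has no limit in distribution.

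This paper shows that standard inference is valid nonetheless. We take each $f_i$ to be a linear combination of known Lipschitz functions, $f_0$ to be recursive, and the shocks to be Gaussian. Besides cointegration and stability, we impose a single condition on the observed regressors: the smallest eigenvalue of their design matrix must outgrow every power of $\log n$. Under these assumptions we prove three results.

1. The score is asymptotically Gaussian conditionally on a sparse skeleton of the path, with the observed information as its variance (Theorem 3.1).
2. The $t$, Wald and likelihood ratio statistics for linear restrictions have their classical limits (Theorem 3.2).
3. The cointegrating rank is consistently estimable, and the estimated trends yield a rank test whose null limit does not depend on the nonlinearity (Theorem 3.3).

No rate of convergence has to be known, and the information need not stabilise under any nonrandom normalisation.

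This last feature distinguishes our results from the closest earlier work. Park and Phillips (2001) obtain limit theory for nonlinear regressions on an integrated variable, for integrable and asymptotically homogeneous functions. That literature, including the martingale limit theorem of Wang (2014), proceeds from the weak convergence of the normalised conditional variance. Kristensen and Rahbek (2010) develop likelihood theory for nonlinear error correction, but with linear cointegrating relations. In general stochastic regressions, Lai and Wei (1982) prove consistency under an eigenvalue condition similar to ours. For normality they require in addition that the design stabilise under a nonrandom normalisation. The Dickey–Fuller regression shows that such a requirement cannot in general be deleted. We show that it can be in the present model, once the rank is imposed.

The device of conditioning a Markov chain on a skeleton is due, in the form we use, to Peligrad (2020), who treats stationary chains. What is new here is the proof that the skeleton of a cointegrated nonlinear SVAR carries a vanishing *share* of the information, simultaneously in every direction of the rank-restricted parameter space.

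Section 2 presents the model, Section 3 the results, and Section 4 two examples. Section 5 concludes. Proofs are in the appendices.

*Notation.* $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\|Y\|_j=(\mathbb E\|Y\|^j)^{1/j}$. For a positive semidefinite $H$, put $|x|_H=(x^\top Hx)^{1/2}$. The filtration generated by the shocks is $\{\mathcal F_t\}$, and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. Weak convergence is written $\rightsquigarrow$, and 'w.p.a.1' means with probability approaching one. Unmarked sums over $t$ run from $1$ to $n$. The positive constants $c$ and $C$ may change from line to line.

## 2 Model: a nonlinear SVAR with a Lipschitz dictionary

### 2.1 Framework

Let $\varphi:\mathbb R^p\to\mathbb R^d$ be a known function, the *dictionary*, and put $z_t^*=(\varphi(z_t)^\top,1)^\top$. If each $f_i$ in (1.1) is a matrix times $\varphi$, the model can be written as

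$$\Phi_0\Delta\varphi(z_t)=\Pi z^*_{t-1}+\sum_{i=1}^{k-1}\Gamma_i\Delta\varphi(z_{t-i})+u_t. \tag{2.1}$$

The short-run parameter $a=(\Phi_0,\Gamma_1,\dots,\Gamma_{k-1})$ lies in a known linear space $\mathscr V$, which may encode exclusion restrictions. We require $f_0=\Phi_0\varphi$ to be *recursive* for all $a\in\mathscr V$. This means that its $j$th component $f_{0,j}$ depends only on the first $j$ elements of $z$.

The parameter space for $a$ is the open convex subset of $\mathscr V$ on which each $f_{0,j}$ increases in its $j$th argument, with slope bounded away from zero. When $f_0$ is linear, and also in the CKSVAR, recursiveness is only a normalisation of the rotation of the shocks. In other cases it is a restriction.

Throughout, $p$, $k$, $d$, the rank $r$, and constants $C_0<\infty$ and $\rho\in(0,1)$ are fixed. The dictionary, the space $\mathscr V$, the true parameters $(a_0,\Pi_0)$ and the initial values may all vary with $n$.

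**Assumption DGP.**

1. $\{z_t\}$ follows (2.1), with $u_t$ i.i.d. $N(0,I_p)$, and $\varphi$ has Lipschitz constant at most $C_0$.
2. $\|a_0\|\le C_0$, and at $a_0$ each $f_{0,j}$ has slope at least $1/C_0$ in its $j$th argument.
3. The initial values are nonrandom, with $\|\varphi(z_0)\|\le C_0$ and $\|z_{-i}-z_0\|\le C_0$ for $0\le i<k$.

The bound on $\varphi(z_0)$ can be arranged by subtracting a constant from $\varphi$. Under DGP, $f_0$ is a bijection with a recursive Lipschitz inverse.

The state $X_t=(z_t^\top,\dots,z_{t-k+1}^\top)^\top$ is a Markov chain, whose transition kernel we denote by $P$. Define

$$h_a(X_t)=\Phi_0\varphi(z_t)-\sum_{i=1}^{k-1}\Gamma_i\varphi(z_{t-i}),\qquad h=h_{a_0},$$

so that the data satisfy $\Delta h(X_t)=\Pi_0z^*_{t-1}+u_t$.

### 2.2 The cointegrated model

Suppose that $\Pi_0=\alpha\beta^\top$ has rank $r\in\{0,\dots,p\}$, and put $q=p-r$. Let the columns of $\alpha_\perp\in\mathbb R^{p\times q}$ be orthonormal and orthogonal to those of $\alpha$. The equilibrium errors are $\beta^\top z_t^*$, and the common trends are

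$$S_t=S(X_t)=\alpha_\perp^\top h(X_t),\qquad \Delta S_t=\alpha_\perp^\top u_t=:\varepsilon_t.$$

Thus a Lipschitz function of the state is exactly a Gaussian random walk.

**Assumption CVAR.**

1. $\Pi_0=\alpha\beta^\top$, where $N^\top\alpha=I_r$ for a known normalising matrix $N$. The norms of $\alpha$, $\beta$ and $N$ are at most $C_0$, and $\beta^\top\beta\ge C_0^{-2}I_r$.
2. Any two solutions of (2.1) at the true parameters, from arbitrary initial states and with arbitrary shocks, satisfy

$$\|X_t-X_t'\|\le C_0\rho^t\|X_0-X_0'\|+C_0\sum_{s=1}^t\rho^{t-s}\big(\|S_s-S_s'\|+\|u_s-u_s'\|\big). \tag{2.2}$$

Condition (2.2) says that the system forgets everything except its trends. It follows from the joint spectral radius (JSR) conditions used in the representation theory.

**Proposition 2.1.** *Consider a model that does not vary with $n$, and that satisfies DGP and CVAR.1. Suppose $Y_t$ is a Lipschitz function of $X_t$, $z_t$ is a Lipschitz function of $Y_t$, and every solution obeys*

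$$\Delta Y_t=\boldsymbol\alpha\,\Theta(Y_{t-1})+\mathbf Bu_t,$$

*where $\boldsymbol\alpha$ has full column rank and $\boldsymbol\alpha_\perp^\top Y_t$ is an affine function of $S_t$. Suppose also that for all $y,y'$ we have $\Theta(y)-\Theta(y')=\boldsymbol\beta^\top(y-y')$ for some $\boldsymbol\beta$ in a bounded set $\mathcal B$, and that $\{I+\boldsymbol\beta^\top\boldsymbol\alpha:\boldsymbol\beta\in\mathcal B\}$ has JSR less than one. Then CVAR.2 holds for some $C_0$ and $\rho$.*

The conditions on $Y_t$ are those supplied by Lemma 2.1 and Definition 2.1 of Duffy and Mavroeidis (2024), with $Y_t=(f_0(z_t)^\top,\boldsymbol\zeta_{t-1}^\top)^\top$ in their notation.

### 2.3 The information condition

Let $\omega=(a,\Pi)$, regarded as a vector in orthonormal coordinates. The residual is linear in $\omega$, and so defines an observable matrix $R_t$ through

$$R_t\omega=\Delta h_a(X_t)-\Pi z^*_{t-1}.$$

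**Assumption INFO.** For every $C<\infty$, $\ \lambda_{\min}\big(\sum_tR_t^\top R_t\big)/(\log n)^C\overset{p}{\to}\infty$.

INFO involves no limit and no particular rate. It can be verified by counting visits to regions on which the dictionary varies. Let $U$ be uniform on the unit ball of $\mathbb R^p$, and put

$$\varrho_t=\|\beta^\top z_t^*\|+\max_{0\le i<k}\|z_t-z_{t-i}\|.$$

**Proposition 2.2.** *Suppose DGP and CVAR hold. Let $\mathcal Z_1,\dots,\mathcal Z_J$ be a fixed number of Borel sets such that $\sum_j\operatorname{var}\varphi(z^j+U)\ge cI_d$ whenever $z^j\in\mathcal Z_j$ for each $j$. Put $V_j(K)=\#\{1\le t\le n:z_t\in\mathcal Z_j,\ \varrho_t\le K\}$. Then for each $K$ there is a $C$ such that, w.p.a.1,*

$$1+\lambda_{\min}\Big(\sum_tR_t^\top R_t\Big)\ge(\log n)^{-C}\min_jV_j(K)^{1/3}.$$

## 3 Likelihood inference

### 3.1 Fundamental ideas

Almost surely, $\varphi$ is differentiable at each $z_t$, $t\geq1$. Up to a constant, the log-likelihood is

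$$\mathcal L_n(\omega)=\sum_t\Big[\sum_{j=1}^p\log\partial_jf_{0,j}(z_t;a)-\tfrac12\|R_t\omega\|^2\Big],$$

which is concave in $\omega$. For a direction $\delta=(\dot a,\dot\Pi)$, let $J_t\delta$ be the vector with elements $\partial_jf_{0,j}(z_t;\dot a)/\partial_jf_{0,j}(z_t;a_0)$. The contributions of date $t$ to the score and to the observed information at the true value $\omega_0$ are

$$s_t(\delta)=\mathbf 1^\top J_t\delta-u_t^\top R_t\delta,\qquad \iota_t(\delta)=\|R_t\delta\|^2+\|J_t\delta\|^2.$$

Write $\mathbb M_n^\top\delta=\sum_ts_t(\delta)$ and $\delta^\top\mathbb H_n\delta=\sum_t\iota_t(\delta)$. Since $\|J_t\delta\|\le C\|\delta\|$, expanding the logarithm gives

$$\Big|\mathcal L_n(\omega_0+\delta)-\mathcal L_n(\omega_0)-\mathbb M_n^\top\delta+\tfrac12|\delta|_{\mathbb H_n}^2\Big|\le C\|\delta\|\,|\delta|_{\mathbb H_n}^2\qquad(\|\delta\|\le c). \tag{3.1}$$

Now impose the rank. Let $\vartheta$ be orthonormal coordinates for $(a,\alpha,\beta)$ on the affine space where $N^\top\alpha=I_r$. Let $G$ be the Jacobian of $\omega(\vartheta)=(a,\alpha\beta^\top)$ at the true value $\vartheta_0$. The score and information for $\vartheta$ are

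$$M_n=G^\top\mathbb M_n,\qquad H_n=G^\top\mathbb H_nG.$$

The range $\mathscr T$ of $G$ consists of the directions

$$\delta=G\eta=(\dot a,\ \dot\alpha\beta^\top+\alpha\dot\beta^\top),\qquad\eta=(\dot a,\dot\alpha,\dot\beta),\quad N^\top\dot\alpha=0.$$

Here $\dot\beta^\top=N^\top\dot\Pi$, so CVAR.1 gives $c\|\eta\|\le\|G\eta\|\le C\|\eta\|$.

A martingale divided by the root of its random variance need not be Gaussian, because the two may be dependent. To separate them, we condition on the state at widely spaced dates. Given this *skeleton*, the intervening segments of the path are independent, so the classical central limit theorem (CLT) applies. It then remains to show that the conditional mean of the score is small.

Over long gaps the chain remembers only its trends. The skeleton can therefore detect the score only through its low-frequency covariance with $\varepsilon_t$. Gaussian integration by parts shows that

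$$\mathbb E_{t-1}[s_t(\delta)\varepsilon_t]=-\mathbb E_{t-1}\nu_t,\qquad\nu_t:=\alpha_\perp^\top R_t\delta. \tag{3.2}$$

For $\delta\in\mathscr T$, the term $\alpha\dot\beta^\top z^*_{t-1}$ drops out of $\nu_t$. Substituting $\beta^\top z^*_{t-1}=(\alpha^\top\alpha)^{-1}\alpha^\top(\Delta h(X_t)-u_t)$ in what remains gives

$$\nu_t=\Delta\Psi(X_t)+Fu_t,\qquad F=\alpha_\perp^\top\dot\alpha(\alpha^\top\alpha)^{-1}\alpha^\top,\qquad\Psi=\alpha_\perp^\top h_{\dot a}-Fh. \tag{3.3}$$

So $\nu_t$ is the increment of a Lipschitz function of the state, plus a shock that is independent of $\varepsilon_t$. We prove that such a series is nearly unforecastable at long horizons, *relative to its own size* (Lemma A.3). This is where the rank restriction enters. In the Dickey–Fuller direction, which lies outside $\mathscr T$, $\nu_t$ is the level of a random walk.

### 3.2 A conditional LLN and CLT

Under INFO we can choose nonrandom integers $L=L_n$ such that

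$$L/(\log n)^C\to\infty\ \text{ for every }C,\qquad\lambda_n:=L^{24}\le n, \tag{3.4}$$

and such that the event $\mathcal I_n=\{\lambda_{\min}(\mathbb H_n)\ge\lambda_n\}$ holds w.p.a.1.

Let $\tau$ be uniform on $\{1,\dots,L^3\}$ and independent of the data. The skeleton dates $0=t_0<t_1<\cdots$ comprise $0$, $n$, and the integers between them that are congruent to $\tau$ modulo $L^3$. Put $\mathcal G_n=\sigma(\tau,X_{t_0},X_{t_1},\dots)$. The skeleton is a device for the analysis, and no statistic depends on it.

**Theorem 3.1.** *Suppose DGP, CVAR and INFO hold. There are $\mathcal G_n$-measurable positive definite matrices $\Omega_n$ with the following properties.*

*(i)* $\ \sup_{\eta\ne0}\big|\eta^\top H_n\eta/\eta^\top\Omega_n\eta-1\big|\overset{p}{\to}0$.

*(ii) For any $\mathcal G_n$-measurable $\eta_n\neq0$, with $\mathcal N$ the standard normal distribution function,*

$$\sup_x\Big|\mathbb P\big\{\eta_n^\top M_n\le x\,|\eta_n|_{\Omega_n}\ \big|\ \mathcal G_n\big\}-\mathcal N(x)\Big|\overset{p}{\to}0.$$

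Part (i) takes the place of an LLN. It does not say that the information converges, only that the skeleton asymptotically determines it.

### 3.3 Limiting distributions

Let $\hat\vartheta$ maximise $\mathcal L_n(\omega(\vartheta))$ globally. Let $\hat H_n$ be $H_n$, with $G$ and $\mathbb H_n=-\nabla^2\mathcal L_n$ evaluated at the estimate.

**Theorem 3.2.** *Suppose DGP, CVAR and INFO hold.*

*(i) A maximiser $\hat\vartheta$ exists w.p.a.1. Any such maximiser satisfies $\hat\vartheta-\vartheta_0\overset{p}{\to}0$ and $|\hat\vartheta-\vartheta_0-H_n^{-1}M_n|_{H_n}\overset{p}{\to}0$.*

*(ii) For any nonrandom $b_n\ne0$,*

$$\frac{b_n^\top(\hat\vartheta-\vartheta_0)}{(b_n^\top\hat H_n^{-1}b_n)^{1/2}}\rightsquigarrow N(0,1).$$

*(iii) Let $B_n$ be nonrandom, with $\kappa$ linearly independent rows. For the true hypothesis $B_n\vartheta=B_n\vartheta_0$, the likelihood ratio statistic and the Wald statistic based on $\hat H_n$ both converge in distribution to $\chi^2_\kappa$.*

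The restrictions may mix the contemporaneous coefficients, the short-run dynamics, the loadings and the cointegrating relations. Because the model may vary with $n$, the approximations are uniform over any family that satisfies DGP and CVAR with common constants, and over which INFO holds uniformly.

### 3.4 The number of common trends

Define

$$LR_n(j)=2\Big[\sup_\omega\mathcal L_n(\omega)-\sup_{\operatorname{rk}\Pi\le j}\mathcal L_n(\omega)\Big],\qquad\hat r=\min\{j:LR_n(j)\le(\log n)^2\}.$$

To test $H_0:q=q_0$, where $q_0\ge1$, fit the model with rank $p-q_0$ and form the estimated trends $\hat S_t=\hat\alpha_\perp^\top h_{\hat a}(X_t)$. For a series $\{x_t\}$ with demeaned values $\bar x_t$, the variance ratio statistic of Breitung (2002) is

$$\Lambda_n(x)=n^2\operatorname{tr}\Big[\sum_t\bar x_t\bar x_t^\top\Big(\sum_t\sum_{i\le t}\bar x_i\sum_{j\le t}\bar x_j^\top\Big)^{-1}\Big].$$

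For a $q$-dimensional random walk its limit is $\Lambda_q=\operatorname{tr}[\int\bar W\bar W^\top(\int\bar V\bar V^\top)^{-1}]$, where $\bar W$ is demeaned standard Brownian motion on $[0,1]$ and $\bar V$ is its running integral.

Our test rejects if $LR_n(p-q_0)>(\log n)^2$, or else if $\Lambda_n(\hat S)$ exceeds a critical value for $\Lambda_{q_0}$.

**Theorem 3.3.** *Suppose DGP, CVAR and INFO hold.*

*(i) W.p.a.1, $LR_n(r)\le(\log n)^2<LR_n(j)$ for all $j<r$. Hence $\hat r=r$ w.p.a.1, and the test rejects w.p.a.1 if $q_0>q$.*

*(ii) If $q_0=q$, then $\Lambda_n(\hat S)=\Lambda_n(S)+o_p(1)\rightsquigarrow\Lambda_q$.*

*(iii) Let $q_0=q$, and replace $u_t$ in (2.1) by $u_t+n^{-1}\alpha_\perp D(S_{t-1}-S_0)$, for a fixed $q\times q$ matrix $D$. Under this local alternative it remains true that $LR_n(r)\le(\log n)^2$ w.p.a.1, and that $\Lambda_n(\hat S)=\Lambda_n(S)+o_p(1)$.*

The test therefore has the asymptotic size of Breitung's test applied to the true trends, and the same power against the local alternatives in (iii).

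### 3.5 Extensions

Suppose the dictionary depends on an unknown shape parameter, such as a threshold. For each candidate value, one can enlarge the dictionary and test the exclusion of the added terms. If the enlarged model satisfies our assumptions at the true value, then by Theorem 3.2 the values that are not rejected form an asymptotically valid confidence set.

We do not derive the distribution of a point estimator of such a parameter. Nor do we treat non-recursive $f_0$, or non-Gaussian shocks. In the last respect the assumptions of Duffy and Jiao (2026) are weaker than ours.

## 4 Examples

### 4.1 The cointegrated CKSVAR

Let $z_t=(y_t,x_t^\top)^\top$ and $\varphi(z)=(\max\{y,0\},\min\{y,0\},x^\top)^\top$. Adopt the assumptions of Theorem 3.2 of Duffy and Jiao (2026), with Gaussian shocks and fixed initial values. We verify ours in turn.

**DGP.** Standardise the shocks, and rotate them so that $\Phi_0^+=[\phi_0^+,\Phi_0^x]$ is lower triangular with positive diagonal. Then $\Phi_0^-=[\phi_0^-,\Phi_0^x]$ is also lower triangular. Its diagonal is positive, because the two determinants have the same sign.

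**CVAR.** Their conditions place $\pi^+$, $\pi^-$ and the intercept in the span of $\Pi^x$, which has rank $r$. This gives CVAR.1.

For CVAR.2, apply Proposition 2.1 to the companion vector $Y_t$ of the canonical form, with the matrices $\boldsymbol\alpha$ and $\boldsymbol\beta(\pm1)$ of their Section 2.3. The canonical variables are bi-Lipschitz functions of $z_t$, and $\boldsymbol\alpha_\perp^\top Y_t$ is a linear function of $S_t$. The map $\Theta$ is continuous, and affine on each of two half-spaces. So we may take $\mathcal B$ to be the convex hull of $\boldsymbol\beta(\pm1)$, and passing to the convex hull does not change the JSR.

**INFO.** The sets $\mathcal Z_\pm=\{\pm y\ge1\}$ satisfy the variance condition of Proposition 2.2. By their Theorem 3.2, $n^{-1/2}y_{\lfloor n\cdot\rfloor}$ converges weakly to a process that has the sign of a Brownian motion started at zero. This limit spends positive time on both sides of the origin.

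Also $\sup_t\mathbb E\varrho_t<\infty$ by Lemma A.2(i), so the expected number of dates with $\varrho_t>K$ is at most $Cn/K$. Hence for each $\epsilon>0$ there are $K$ and $c$ such that $\liminf\mathbb P\{\min_\pm V_\pm(K)\ge cn\}\ge1-\epsilon$, and INFO follows.

Theorems 3.1–3.3 therefore apply. For instance, the likelihood ratio statistic for linear cointegration, $\beta_y^+=\beta_y^-$, is asymptotically $\chi^2_r$ under that hypothesis.

### 4.2 A model with no LLN

Let $p=k=1$, $r=0$ and $z_0=0$. Let $O$ be the union of the shells $\{j!\le|z|<(j+1)!\}$ over odd $j$. Put

$$\varphi_1(z)=\int_0^z\mathbf 1_O(x)\,dx,\qquad\varphi_2(z)=z-\varphi_1(z),\qquad f_0=\varphi_1+2\varphi_2.$$

Then $S_t=f_0(z_t)$ is a random walk, and DGP and CVAR hold.

At $n=j!\,(j+1)!$, the fraction of the sample spent in the $j$th shell tends to one. Thus $n^{-1}\sum_t(\Delta z_t)^2$ tends in probability to $1$ along odd $j$, and to $1/4$ along even $j$. It has no limit in distribution.

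INFO holds nevertheless. W.p.a.1, $|z_t|$ reaches $n^{1/3}$ in steps no larger than $\log n$. On the way it crosses a complete shell of each parity, of width at least $n^{1/4}$. Apply Proposition 2.2, taking $\mathcal Z_1$ and $\mathcal Z_2$ to be the points at distance more than one from $O^c$ and from $O$ respectively. Here $\varrho_t=0$, and both counts exceed $n^{1/5}$ w.p.a.1. So the conclusions of Theorems 3.1–3.3 hold along the full sequence.

## 5 Conclusion

In a stable cointegrated recursive Gaussian SVAR built from known Lipschitz functions, conventional likelihood inference is asymptotically valid once the rank is imposed and the design grows faster than every power of $\log n$. A separate limit theory is not needed for each functional form. Our results are asymptotic, and we offer no evidence on finite samples. We do not know whether INFO can be weakened to mere divergence of the smallest eigenvalue.

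## Appendix A: Auxiliary lemmas

DGP and CVAR are maintained throughout the appendices, except in the proof of Proposition 2.1. Lemmas A.1–A.4 do not use INFO, and hold for any $L$ satisfying (3.4).

A family of events holds *with overwhelming probability* (w.o.p.) if, for every $D$, each has probability at least $1-n^{-D}$ for large $n$, uniformly over the family. This property survives intersections of polynomially many events. Adapting a notation from random matrix theory, we write

$$Y\prec Z\quad\text{if}\quad\|Y\|\le(\log n)^CZ\ \text{ w.o.p., for some }C.$$

All such statements are uniform in dates, in nonrandom unit vectors, and in the value of $\tau$.

We call $Y$ *tame* if, for some $C$, $\|Y\|_j=O(n^C)$ for every $j$. We call it *negligible* if $\|Y\|_2=O(n^{-D})$ for every $D$. Two rules will be used repeatedly.

**(R1)** If $Y$ and $Z\ge0$ are tame and $Y\prec Z$, then $\mathbb E[\|Y\|\mid\mathcal H]\prec\mathbb E[Z\mid\mathcal H]+n^{-1}$ for any $\sigma$-field $\mathcal H$. Indeed, by Cauchy–Schwarz the exceptional event contributes $O(n^{-D})$ to $\mathbb E\|Y\|$ for every $D$, and Markov's inequality applies.

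**(R2)** Let $Y(\delta)$ and $Z(\delta)\ge1$ be polynomials of bounded degree with tame coefficients, on the unit sphere of a space of bounded dimension. Suppose $|Y(\delta)|\le(\log n)^CZ(\delta)$ w.o.p. for each $\delta$. Then w.o.p. the same bound, multiplied by $4/3$, holds for all $\delta$ at once. This follows from a union bound over a net of mesh $n^{-C'}$, with $C'$ large.

In all our applications, tameness follows from Lemma A.2(i).

**Lemma A.1.** *Let $\{\zeta_i\}_{i\le n}$ be tame and adapted to a filtration $\{\mathcal H_i\}$, and write $\mathsf E_i=\mathbb E[\,\cdot\mid\mathcal H_i]$. Let $e_i$ be tame and $\mathcal H_{i-1}$-measurable, with $1\le e_i\le e$ for a random variable $e$.*

*(i) If the $\zeta_i$ are martingale differences, then w.o.p.*

$$\Big(\sum\zeta_i\Big)^2\le(\log n)^{3/2}\Big(1+\sum\zeta_i^2+\sum\mathsf E_{i-1}\zeta_i^2\Big).$$

*(ii) If $0\le\zeta_i\prec e_i$, then $\Sigma=\sum\zeta_i$ and $\bar\Sigma=\sum\mathsf E_{i-1}\zeta_i$ satisfy*

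$$|\Sigma-\bar\Sigma|\prec(e\min\{\Sigma,\bar\Sigma\})^{1/2}+e.$$

*In particular, $\Sigma\prec\bar\Sigma+e$ and $\bar\Sigma\prec\Sigma+e$.*

*(iii) If the $\zeta_i$ are martingale differences and $\zeta_i^2\prec e_i$, then $(\sum\zeta_i)^2+\sum\zeta_i^2\prec e+\sum\mathsf E_{i-1}\zeta_i^2$.*

*(iv) If $0\le\zeta_i\prec1$, then $\sum_{i\ge j}\mathsf E_{i-j}\zeta_i\prec j+\sum_i\zeta_i$, uniformly in $1\le j\le n$.*

For a unit vector $\delta$, write $s_t=s_t(\delta)$ and $\iota_t=\iota_t(\delta)$, and define

$$v_t=\lambda_n+\sum_{1\le s\le t}\iota_s\quad(t\in\mathbb Z),\qquad v=v_n.$$

On $\mathcal I_n$ we have $v\le2|\delta|^2_{\mathbb H_n}$.

**Lemma A.2.**

*(i) $\|\Delta X_t\|+\|\beta^\top z^*_{t-1}\|\le C(1+\sum_{s=1}^t\rho^{t-s}\|u_s\|)\prec1$. Moreover, $\max_{t\le n}\|X_t-X_0\|=O_p(n^{1/2})$.*

*(ii) Suppose $S(x)=S(x')$ and $j\ge k$. Then $\|P^j(x,\cdot)-P^j(x',\cdot)\|_{TV}\le C\rho^j\|x-x'\|$. The same bound holds for $\|P^j\Psi(x)-P^j\Psi(x')\|$ if $\Psi$ has Lipschitz constant at most $C$.*

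*(iii) $\mathbb E_{t-1}s_t=0$, $\ \mathbb E_{t-1}s_t^2=\mathbb E_{t-1}\iota_t$, and (3.2) holds.*

*(iv) $s_t^2+\iota_t\prec L^{-8}v_{t-L^8}$.*

**Lemma A.3.** *Let $\delta\in\mathscr T$ be a unit vector, and put $\mathcal E=1+\sum_t\|\nu_t\|^2$, so that $\mathcal E\le v$. Then*

$$\text{(i)}\quad n\|\dot\alpha\|^2\prec\mathcal E,\qquad\qquad\text{(ii)}\quad\sum_{t=L+1}^n\|\mathbb E_{t-L}\nu_t\|^2\prec1+\mathcal E/L.$$

For fixed $\tau$, define the *core* of the $b$th block, its score, and the conditional mean of that score by

$$\mathcal C_b=\{t:t_{b-1}+L<t\le t_b-2L^2\},\qquad m_b=\sum_{t\in\mathcal C_b}s_t,\qquad\mu_b=\mathbb E[m_b\mid X_{t_{b-1}},X_{t_b}].$$

The next lemma bounds the share of the information that is visible in the skeleton.

**Lemma A.4.** *For unit $\delta\in\mathscr T$, $\ \sum_b\mathbb E_{t_{b-1}}\mu_b^2\prec v/L$.*

**Lemma A.5.** *Suppose INFO holds, and let $c>0$ be sufficiently small. W.p.a.1, the following hold for all $\delta$ and all $\omega$ in the parameter space.*

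*(i) $(\mathbb M_n^\top\delta)^2\le8(\log n)^{3/2}|\delta|^2_{\mathbb H_n}$, and $\mathcal L_n(\omega)-\mathcal L_n(\omega_0)\le8(\log n)^{3/2}$.*

*(ii) If $\mathcal L_n(\omega)\ge\mathcal L_n(\omega_0)$, then $|\omega-\omega_0|_{\mathbb H_n}\le\log n$.*

*(iii) If $\|\omega-\omega_0\|\ge c$, then $\mathcal L_n(\omega)-\mathcal L_n(\omega_0)\le-c^2\lambda_n/8$.*

## Appendix B: Proofs of main results

### B.1 Proof of Proposition 2.1

Write $Y_t-Y_t'=\boldsymbol\alpha\eta_t+\boldsymbol\alpha_\perp\sigma_t$. Then $\|\sigma_t\|\le C\|S_t-S_t'\|$, and for some $\boldsymbol\beta_t\in\mathcal B$,

$$\eta_t=(I+\boldsymbol\beta_t^\top\boldsymbol\alpha)\eta_{t-1}+\boldsymbol\beta_t^\top\boldsymbol\alpha_\perp\sigma_{t-1}+(\boldsymbol\alpha^\top\boldsymbol\alpha)^{-1}\boldsymbol\alpha^\top\mathbf B(u_t-u_t').$$

For $\rho$ strictly between the JSR and one, any product of $j$ of the autoregressive matrices has norm at most $C\rho^j$. Iteration gives a bound of the form (2.2) for $Y_t-Y_t'$, and hence for $z_t-z_t'$. Adding $k$ consecutive such bounds gives (2.2). ∎

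### B.2 Proof of Proposition 2.2

Let $w_t=(1,\varphi(z_t)^\top,\dots,\varphi(z_{t-k})^\top)^\top$. Then $R_t\delta$ is a matrix times $w_t$, and the norm of that matrix is at least $c\|\delta\|$. It therefore suffices to bound $\lambda_{\min}(\sum_tw_tw_t^\top)$ from below.

Fix a unit vector $\gamma=(\gamma_*,\tilde\gamma)$, with $\tilde\gamma=(\gamma_0,\dots,\gamma_k)$. Put $\mathcal Q=1+\sum_t(\gamma^\top w_t)^2$ and $V=\min_jV_j(K)$. With $\gamma_{-1}=\gamma_{k+1}=0$, we have for $t\geq2$

$$\gamma^\top\Delta w_t=\sum_{i=0}^{k+1}(\gamma_i-\gamma_{i-1})^\top\varphi(z_{t-i})\prec1.$$

Since $\sum_i\|\gamma_i-\gamma_{i-1}\|^2\ge c\|\tilde\gamma\|^2$, there is a $j$ such that

$$\sum_i\operatorname{var}\big[(\gamma_i-\gamma_{i-1})^\top\varphi(z+U)\big]\ge c\|\tilde\gamma\|^2\quad\text{for all }z\in\mathcal Z_j.$$

Otherwise, picking a violating point from each set would contradict the hypothesis.

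Suppose $\varrho_t\le K$. Any continuation $z_{t+1},\dots,z_{t+k+2}$ within unit distance of $z_t$ is then produced by bounded shocks. The conditional density of these variables is thus bounded below on that product of balls. Consequently

$$\mathbb E_t(\gamma^\top\Delta w_{t+k+2})^2\ge c\|\tilde\gamma\|^2$$

at every date counted by $V_j(K)$. Lemma A.1(iv) now gives $V\|\tilde\gamma\|^2\prec\mathcal Q$.

Next, $\varphi(z_{t-i})\prec t$ for $0\le i\le k$. Hence $T\gamma_*^2\prec\mathcal Q+T^3\|\tilde\gamma\|^2$, simultaneously for all $T\le n$. Taking $T=\lfloor V^{1/3}\rfloor$ and combining the two bounds gives $V^{1/3}\prec\mathcal Q$. Apply (R2). ∎

### B.3 Proof of Theorem 3.1

The statement is invariant to nonrandom linear reparametrisation. We may therefore take $G$ to have orthonormal columns, and identify $\eta$ with $\delta\in\mathscr T$.

Each $s_t$ is a function of $(X_{t-1},X_t)$. By the Markov property, the blocks are independent given $\mathcal G_n$. Moreover, for fixed $\tau$, the law of the $b$th block given $\mathcal G_n$ equals its law given $(\mathcal F_{t_{b-1}},X_{t_b})$, and depends only on the two endpoints.

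Put $\sigma_b^2=\mathbb E[m_b^2\mid\mathcal G_n]$, and define $\Omega_n$ by

$$\eta^\top\Omega_n\eta=\operatorname{var}\Big(\sum_bm_b\,\Big|\,\mathcal G_n\Big)=\sum_b(\sigma_b^2-\mu_b^2).$$

Let $s^\circ$ and $\iota^\circ$ be the sums of $s_t$ and $\iota_t$ over the dates that belong to no core.

**(i) Bounds in a fixed direction.** Fix $\tau$ and a unit vector $\eta$. Put $e_b=L^{-2}v_{t_{b-1}}$, so that $1\le e_b\le v/L^2$. Blocks have length at most $L^3$, so Lemma A.2(iv) gives $m_b^2+\sum_{\mathcal C_b}\iota_t\prec e_b$. By (R1),

$$\mu_b^2\le\sigma_b^2\prec e_b,\qquad\mathbb E[m_b^4\mid\mathcal G_n]\prec e_b\sigma_b^2+n^{-1}.$$

The $\mu_b$ are martingale differences for $\{\mathcal F_{t_b}\}$. Lemmas A.1(iii) and A.4 therefore give

$$\Big(\sum_b\mu_b\Big)^2+\sum_b\mu_b^2\prec v/L. \tag{B.1}$$

By Lemma A.2(iii), $\sum_{\mathcal C_b}\iota_t$ and $\sigma_b^2$ have the same conditional mean given $\mathcal F_{t_{b-1}}$. Applying Lemma A.1(ii) to the first of these, and then to the second, gives

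$$\Big|\sum_b\sigma_b^2-(\eta^\top H_n\eta-\iota^\circ)\Big|\prec v/L. \tag{B.2}$$

In particular $\sum_b\sigma_b^2\prec v$, whence

$$\sum_b\mathbb E[m_b^4\mid\mathcal G_n]\prec v^2/L^2. \tag{B.3}$$

Finally, parts (iii) and (ii) of Lemma A.1, applied to the dates outside the cores, give

$$(s^\circ)^2\prec\iota^\circ+v/L. \tag{B.4}$$

By (R2), the bounds (B.1)–(B.4) hold for all unit $\eta$ simultaneously. Being uniform in $\tau$, they also hold when $\tau$ is random.

**(ii) The dates outside the cores.** Let $\mathbf I_t$ be the matrix of the quadratic form $\iota_t$, and put $\pi_t=\operatorname{tr}[(H_n+\lambda_nI)^{-1}\mathbf I_t]$. The $\pi_t$ are nonnegative, do not depend on $\tau$, and sum to at most $\dim\vartheta$. Also $\sup_{\|\eta\|=1}\iota^\circ/v$ is at most the sum of $\pi_t$ over the dates outside the cores.

A date $t\in(L,n-2L^2]$ lies outside the cores only if a skeleton date falls in $[t-L,t+2L^2)$. Given the data, this has probability at most $3/L$. There are at most $3L^2$ other dates, and $\pi_t\prec L^{-8}$ by Lemma A.2(iv) and (R2). Hence

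$$\sup_{\|\eta\|=1}\iota^\circ/v=O_p(1/L). \tag{B.5}$$

**(iii) Conclusion.** On $\mathcal I_n$ we have $v\le2\eta^\top H_n\eta$, and $(\log n)^C/L\to0$ for every $C$. Part (i) of the theorem follows from (B.1), (B.2) and (B.5). In particular $\Omega_n$ is positive definite w.p.a.1, and we redefine it as the identity when it is not.

By (B.1), (B.4) and (B.5), uniformly in $\eta$,

$$\eta^\top M_n=\sum_b(m_b-\mu_b)+o_p(1)\,|\eta|_{\Omega_n}.$$

Now take $\eta=\eta_n$, which is fixed given $\mathcal G_n$. The summands are conditionally independent and centred, with total variance $|\eta_n|_{\Omega_n}^2$. By (B.3), the sum of their conditional fourth moments is $o_p(1)|\eta_n|^4_{\Omega_n}$. By Cauchy–Schwarz, the sum of their absolute third moments is $o_p(1)|\eta_n|^3_{\Omega_n}$. The Berry–Esseen inequality, applied conditionally, gives part (ii). ∎

### B.4 Proof of Theorem 3.2

We work on $\mathcal I_n$, intersected with the events in Lemma A.5 and the w.o.p. events used below. We drop the subscript $n$ from $H_n$, $\mathbb H_n$, $M_n$, $\Omega_n$ and $B_n$.

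**(i) Curvature of the rank restriction.** Put $Q(\eta_1,\eta_2)=(0,\dot\alpha_1\dot\beta_2^\top)$, so that

$$\omega(\vartheta_0+\eta)-\omega_0=G\eta+Q(\eta,\eta).$$

Since $N^\top\dot\alpha=0$, we have $\dot\beta^\top z^*_{t-1}=N^\top(\Delta h_{\dot a}(X_t)-R_tG\eta)$. By Lemma A.2(i), for all $\eta_1,\eta_2$,

$$|Q(\eta_1,\eta_2)|_{\mathbb H}\le(\log n)^C\|\dot\alpha_1\|\big(n^{1/2}\|\eta_2\|+|\eta_2|_H\big).$$

Lemma A.3(i) and (R2) give $n^{1/2}\|\dot\alpha_1\|\le(\log n)^C|\eta_1|_H$. Therefore

$$|Q(\eta_1,\eta_2)|_{\mathbb H}\le(\log n)^C\big(|\eta_1|_H\|\eta_2\|+\|\eta_1\|\,|\eta_2|_H\big). \tag{B.6}$$

Note also that $\|\eta\|\le C\lambda_n^{-1/2}|\eta|_H$.

**(ii) Localisation.** Suppose $\omega=(a,\Pi)$ has $\operatorname{rk}\Pi\le r$ and $\mathcal L_n(\omega)\ge\mathcal L_n(\omega_0)$. By Lemma A.5(ii), $|\omega-\omega_0|_{\mathbb H}\le\log n$, and so $\|\omega-\omega_0\|\le\lambda_n^{-1/2}\log n$.

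Then $\tilde\beta=\Pi^\top N$ has rank $r$. So $\Pi$ has the unique normalised factorisation $\tilde\alpha\tilde\beta^\top$, with $\tilde\alpha=\Pi\tilde\beta(\tilde\beta^\top\tilde\beta)^{-1}$. Thus $\omega=\omega(\vartheta_0+\eta)$, with $\|\eta\|\le C\lambda_n^{-1/2}\log n$.

By (B.6), $|\eta|_H\le\log n+o(1)|\eta|_H$. Hence $\eta$ lies in the compact ellipsoid $\{|\eta|_H\le2\log n\}$. It follows that a maximiser exists over every affine subspace through $\vartheta_0$, that it lies in this ellipsoid, and that it is consistent.

**(iii) Quadratic approximation.** By (3.1), (B.6) and Lemma A.5(i), uniformly on the ellipsoid,

$$\mathcal L_n(\omega(\vartheta_0+\eta))-\mathcal L_n(\omega_0)=\tfrac12|\eta^*|_H^2-\tfrac12|\eta-\eta^*|_H^2+o(1),\qquad\eta^*=H^{-1}M.$$

The maximiser of this quadratic over any linear subspace also lies in the ellipsoid, since $|\eta^*|_H\le\log n$. This proves part (i) of the theorem. It also shows that the likelihood ratio statistic equals

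$$(B\eta^*)^\top(BH^{-1}B^\top)^{-1}B\eta^*+o_p(1). \tag{B.7}$$

**(iv) Studentisation.** Let $\hat\eta=\hat\vartheta-\vartheta_0$. The Jacobian at $\hat\vartheta$ maps $\eta$ to $G\eta+Q(\eta,\hat\eta)+Q(\hat\eta,\eta)$. By (B.6), the last two terms have $\mathbb H$-norm $o(1)|\eta|_H$. Evaluating $\mathbb H$ at the estimate multiplies each row of $J_t$ by $1+o(1)$, uniformly in $t$. Together with Theorem 3.1(i), this shows that both $H$ and $\hat H_n$ lie between $(1-o_p(1))\Omega$ and $(1+o_p(1))\Omega$.

Let $Z=\Omega^{-1/2}M$, which is $O_p(1)$ by Theorem 3.1(ii). Both $\Omega^{1/2}\hat\eta$ and $\Omega^{1/2}\eta^*$ equal $Z+o_p(1)$. The matrix

$$\Xi=(B\Omega^{-1}B^\top)^{-1/2}B\Omega^{-1/2}$$

is $\mathcal G_n$-measurable and has orthonormal rows. By Theorem 3.1(ii) and the Cramér–Wold device, $\Xi Z\rightsquigarrow N(0,I_\kappa)$.

The Wald statistic and (B.7) both equal $\|\Xi Z\|^2+o_p(1)$. With $B=b_n^\top$, the $t$ statistic equals $\Xi Z+o_p(1)$. ∎

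### B.5 Proof of Theorem 3.3

**(i)** Lemma A.5(i) gives $LR_n(r)\le16(\log n)^{3/2}$ w.p.a.1. The $r$th singular value of $\Pi_0$ is at least $C_0^{-2}$, so every matrix of lower rank is at least that far from $\Pi_0$. By Lemma A.5(iii), $LR_n(j)\ge c\lambda_n$ w.p.a.1 for $j<r$.

**(ii)** By consistency, there are orthogonal matrices $O_n$ with $\hat\alpha_\perp O_n-\alpha_\perp=o_p(1)$. Since $\varphi$ is Lipschitz, Lemma A.2(i) gives

$$\max_{t\le n}\big\|O_n^\top(\hat S_t-\hat S_0)-(S_t-S_0)\big\|\le o_p(1)\max_{t\le n}\|X_t-X_0\|=o_p(n^{1/2}).$$

The statistic $\Lambda_n$ is invariant to shifts and rotations. The claim follows from Donsker's theorem and the continuous mapping theorem, applied to the two series jointly.

**(iii)** Put $x_t=n^{-1}D(S_{t-1}-S_0)$. The likelihood ratio of the alternative to the null is $\exp\{\sum_t(x_t^\top\varepsilon_t-\frac12\|x_t\|^2)\}$. Under the null it converges weakly to the Girsanov density of an Ornstein–Uhlenbeck process, which has mean one. By Le Cam's first lemma the alternative is contiguous to the null, so both statements carry over. ∎

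## Appendix C: Proofs of auxiliary lemmas

**Proof of Lemma A.1.** (i) Let $T=\sum\zeta_i^2+\sum\mathsf E_{i-1}\zeta_i^2$. For square-integrable martingale differences, Theorem 2.1 of Bercu and Touati (2008) states that

$$\mathbb P\Big\{\Big|\sum\zeta_i\Big|\ge x,\ T\le y\Big\}\le2e^{-x^2/(2y)}.$$

So the probability that the claim fails and $2^{j-1}\le1+T<2^j$ is at most $2\exp\{-(\log n)^{3/2}/4\}$. By tameness $T\le n^C$ w.o.p., so only $O(\log n)$ values of $j$ are needed.

(ii) We have $\zeta_i^2\prec e_i\zeta_i$, and by (R1), $\mathsf E_{i-1}\zeta_i^2\prec e_i\mathsf E_{i-1}\zeta_i+n^{-1}$. Applying (i) to $\zeta_i-\mathsf E_{i-1}\zeta_i$ gives

$$(\Sigma-\bar\Sigma)^2\prec1+e(\Sigma+\bar\Sigma)=1+2e\min\{\Sigma,\bar\Sigma\}+e|\Sigma-\bar\Sigma|.$$

Solving this quadratic inequality gives the claim.

(iii) Apply (ii) to $\zeta_i^2$, and then (i).

(iv) Apply (ii), with $e=1$, within each residue class modulo $j$, and add the results. ∎

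**Proof of Lemma A.2.** (i) By DGP, $\|X_1-X_0\|\le C(1+\|u_1\|)$. Applying (2.2) to the path and its shift $X_t'=X_{t+1}$ gives the bound on $\Delta X_t$. The bound on $\beta^\top z^*_{t-1}=N^\top(\Delta h(X_t)-u_t)$ follows.

The same argument shows that the path from $X_0$ with zero shocks has increments of order $\rho^t$, and so stays within $C$ of $X_0$. Comparing $X_t$ with that path in (2.2) gives

$$\max_t\|X_t-X_0\|\le C\big(1+\max_t\|S_t-S_0\|+\max_t\|u_t\|\big)=O_p(n^{1/2}).$$

(ii) Drive both chains by the same shocks. Their trends then agree at all dates, and (2.2) gives $\|X_j-X_j'\|\le C_0\rho^j\|x-x'\|$. This proves the bound for $\Psi$.

Given the past, $f_0(z_t)$ is Gaussian with identity variance, and its mean is Lipschitz in $X_{t-1}$. By the chain rule, the Kullback–Leibler divergence between $P^k(y,\cdot)$ and $P^k(y',\cdot)$ is at most $C\|y-y'\|^2$. Use the coupling for $j-k$ steps, and Pinsker's inequality for the last $k$.

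(iii) Given $\mathcal F_{t-1}$, we can write $R_t\delta=\xi(u_t)$, where $\xi$ is Lipschitz. Its Jacobian

$$D\xi=Df_0(z_t;\dot a)\,Df_0(z_t;a_0)^{-1}$$

is lower triangular, with diagonal $J_t\delta$. Thus $s_t=\operatorname{tr}D\xi-u_t^\top\xi$, and $\operatorname{tr}[(D\xi)^2]=\|J_t\delta\|^2$.

For Lipschitz $\xi$ and standard Gaussian $u$, the variable $s=\operatorname{tr}D\xi-u^\top\xi$ satisfies

$$\mathbb Es=0,\qquad\mathbb E[su]=-\mathbb E\xi,\qquad\mathbb Es^2=\mathbb E\|\xi\|^2+\mathbb E\operatorname{tr}[(D\xi)^2]$$

(Nualart, 2006, Section 1.3). These give the three claims.

(iv) Put $R_t=0$ for $t\le0$. By (i) and DGP.3, $R_t-R_{t-1}\prec1$. Hence for $t-2L^8<s\le t-L^8$,

$$\|R_t\delta\|^2\prec\|R_s\delta\|^2+L^{16}.$$

Average over these $s$, and use $L^{16}=L^{-8}\lambda_n$ and $\|J_t\delta\|\le C$. This gives the bound for $\iota_t$. Finally, $s_t^2\le(p+\|u_t\|^2)\iota_t$. ∎

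**Proof of Lemma A.3.** In (3.3), both $\|F\|$ and the Lipschitz constant of $\Psi$ are at most $C$. So $\nu_t\prec1$ and $\Delta\Psi(X_t)\prec1$.

We first replace $\Psi$ by a function of the trend alone. Let $\ell=\lceil(\log n)^2\rceil$. Let $x(s)$ be the state reached from $X_0$ in one step under the shock $\alpha_\perp(s-S_0)$. It has trend $s$, and $x(S_t)-X_t$ is tame. Put $\bar\Psi(s)=P^\ell\Psi(x(s))$. By Lemma A.2(ii),

$$\mathbb E_t\Psi(X_{t+\ell})=\bar\Psi(S_t)+\epsilon_t,\qquad\epsilon_t\text{ negligible}. \tag{C.1}$$

(i) For $1\le t\le n-\ell$,

$$\sum_{j=0}^\ell\nu_{t+j}=\Psi(X_{t+\ell})-\Psi(X_{t-1})+\sum_{j=0}^\ell Fu_{t+j}.$$

Because $F\alpha_\perp=0$, the vector $Fu_t$ is independent of $(\mathcal F_{t-1},S_t)$. Take the inner product with $Fu_t$, apply $\mathbb E_{t-1}$, and use (C.1). This gives

$$\|F\|^2=\mathbb E_{t-1}\Big[(Fu_t)^\top\Big(\sum_{j=0}^\ell\nu_{t+j}-\epsilon_t\Big)\Big].$$

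By Cauchy–Schwarz,

$$\|F\|^2\le2(\ell+1)\sum_{j=0}^\ell\mathbb E_{t-1}\|\nu_{t+j}\|^2+2\mathbb E_{t-1}\|\epsilon_t\|^2.$$

Summing over $t$ and using Lemma A.1(iv) yields $n\|F\|^2\prec\mathcal E$.

Since $N^\top\dot\alpha=0$ and $(I-\alpha N^\top)\alpha=0$, we have $\dot\alpha=(I-\alpha N^\top)\alpha_\perp F\alpha$. This proves (i). By (3.3), we also obtain

$$\sum_t\|\Delta\Psi(X_t)\|^2\prec\mathcal E. \tag{C.2}$$

(ii) By (C.1), up to a negligible error,

$$\Delta\bar\Psi(S_t)=\Delta\Psi(X_t)+\sum_{j=1}^\ell\big[\mathbb E_t\Delta\Psi(X_{t+j})-\mathbb E_{t-1}\Delta\Psi(X_{t-1+j})\big].$$

So $\Delta\bar\Psi(S_t)\prec1$. By (C.2) and Lemma A.1(iv),

$$\sum_{t=1}^{n-\ell}\|\Delta\bar\Psi(S_t)\|^2\prec\mathcal E. \tag{C.3}$$

Let $t>L$, and put $j=L-\ell$, so that $j\ge L/2$ for large $n$. By (3.3) and (C.1), $\mathbb E_{t-L}\nu_t$ differs negligibly from $\mathbb E_{t-L}\Delta\bar\Psi(S_{t-\ell})$. The latter is the difference between the means of $\bar\Psi$ under $N(S_{t-L},jI_q)$ and under $N(S_{t-L},(j-1)I_q)$.

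The $\chi^2$ divergence of the second law from the first is $(1-j^{-2})^{-q/2}-1\le Cj^{-2}$. By Cauchy–Schwarz,

$$\|\mathbb E_{t-L}\Delta\bar\Psi(S_{t-\ell})\|^2\le Cj^{-2}\operatorname{tr}\operatorname{var}\big(\bar\Psi(S_{t-\ell})\mid\mathcal F_{t-L}\big).$$

The Efron–Stein inequality states that $\operatorname{var}Y\le\sum_i\mathbb E(Y-Y_i)^2$, whenever $Y$ is a function of independent variables and $Y_i$ does not depend on the $i$th (Boucheron et al., 2013, Theorem 3.1). Given $\mathcal F_{t-L}$, $\bar\Psi(S_{t-\ell})$ is a symmetric function of $j$ i.i.d. increments. Deleting one increment at a time, we obtain

$$\|\mathbb E_{t-L}\Delta\bar\Psi(S_{t-\ell})\|^2\le Cj^{-1}\,\mathbb E_{t-L}\|\Delta\bar\Psi(S_{t-\ell})\|^2.$$

Sum over $t$. By Lemma A.1(iv) and (C.3), the total is $\prec L^{-1}(L+\mathcal E)$. ∎

**Proof of Lemma A.4.** Fix a block with a nonempty core. Write $\mathbb E'=\mathbb E_{t_{b-1}}$ and $T=t_b-L^2$. Given $\mathcal F_{t_{b-1}}$, we have $\mu_b=f(X_{t_b})$ for some function $f$. Put $\theta^2=\mathbb E'\mu_b^2$. Since $m_b$ is $\mathcal F_T$-measurable,

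$$\theta^2=\mathbb E'[m_bf(X_{t_b})]=\mathbb E'\big[m_b\,P^{L^2}f(X_T)\big].$$

**(i) Reduction to the trend.** Let $g=\mathbb E'[P^{L^2}f(X_T)\mid S_T]$, so that $\mathbb E'g^2\le\theta^2$. Draw $X_T'$ from the law of $X_T$ given $(\mathcal F_{t_{b-1}},S_T)$, conditionally independently of $\mathcal F_T$. Then $S(X_T')=S_T$, and $\mathbb E'[m_bP^{L^2}f(X_T')]=\mathbb E'[m_bg]$.

Suppose $S(x)=S(x')$. Apply Cauchy–Schwarz with respect to the variation measure of $P^{L^2}(x,\cdot)-P^{L^2}(x',\cdot)$. With Lemma A.2(ii), this gives

$$|P^{L^2}f(x)-P^{L^2}f(x')|^2\le C\rho^{L^2}\|x-x'\|\,\big[P^{L^2}f^2(x)+P^{L^2}f^2(x')\big].$$

At $(x,x')=(X_T,X_T')$, the bracket has $\mathbb E'$-mean $2\theta^2$. A second application of Cauchy–Schwarz gives

$$\theta^2\le\mathbb E'[m_bg]+\theta\epsilon_b,\qquad\epsilon_b^2=C\rho^{L^2}\mathbb E'\big[m_b^2\|X_T-X_T'\|\big], \tag{C.4}$$

and $\epsilon_b$ is negligible.

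**(ii) Linearisation of $g$.** For $t_{b-1}\le t<T$, the martingale $g_t=\mathbb E_tg$ is a Gaussian convolution evaluated at $S_t$, and hence a smooth function of $S_t$. Let $D_t$ be its gradient. Differentiating the Gaussian kernel and using exchangeability,

$$D_t=\frac{\mathbb E_t[g\,(S_T-S_t)]}{T-t}=\mathbb E_t[g\,\varepsilon_j]\qquad\text{for every }j\in(t,T].$$

Taking $j=T$ shows that $D_t$ is a martingale. Bessel's inequality gives

$$(T-t)\|D_t\|^2\le\mathbb E_tg^2,\qquad\|D_t\|^2\le\mathbb E_t(\Delta g_{t+1})^2,$$

where $g_T=g$. The second bound implies that $\sum_{t=t_{b-1}}^{T-1}\mathbb E'\|D_t\|^2\le\theta^2$.

For $t\in\mathcal C_b$, put $\chi_t=\Delta g_t-D_{t-L}^\top\varepsilon_t$. Given $\mathcal F_{t-1}$, this is a centred function of $\varepsilon_t$, with gradient $D_t-D_{t-L}$. The Gaussian Poincaré inequality bounds the variance of such a function by the mean of its squared gradient (Boucheron et al., 2013, Theorem 3.20). Since $t\le T-L^2$ on the core,

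$$\sum_{t\in\mathcal C_b}\mathbb E'\chi_t^2\le\sum_{t\in\mathcal C_b}\big(\mathbb E'\|D_t\|^2-\mathbb E'\|D_{t-L}\|^2\big)\le L\,\mathbb E'\|D_{T-L^2}\|^2\le\theta^2/L.$$

**(iii) Covariance with the score.** The $s_t$ are martingale differences. By (3.2),

$$\mathbb E'[m_bg]=\sum_{t\in\mathcal C_b}\mathbb E'[s_t\Delta g_t]=\sum_{t\in\mathcal C_b}\mathbb E'[s_t\chi_t]-\sum_{t\in\mathcal C_b}\mathbb E'\big[D_{t-L}^\top\mathbb E_{t-L}\nu_t\big].$$

Apply Cauchy–Schwarz to each sum, substitute in (C.4), cancel a factor of $\theta$, and square. With Lemma A.2(iii), this gives

$$\mathbb E'\mu_b^2\le\frac3L\,\mathbb E'\sum_{t\in\mathcal C_b}\iota_t+3\,\mathbb E'\sum_{t\in\mathcal C_b}\|\mathbb E_{t-L}\nu_t\|^2+3\epsilon_b^2.$$

**(iv) Summation over blocks.** The two inner sums are respectively $\prec v_{t_{b-1}}$ and $\prec L^3$. Apply Lemma A.1(ii) to each, along the filtration $\{\mathcal F_{t_b}\}$, and then use Lemma A.3(ii):

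$$\sum_b\mathbb E_{t_{b-1}}\mu_b^2\prec\frac vL+L^3+\sum_{t=L+1}^n\|\mathbb E_{t-L}\nu_t\|^2\prec\frac vL.$$

The last step uses $\mathcal E\le v$ and $v\ge L^{24}$. ∎

**Proof of Lemma A.5.** Fix a unit vector $\delta$. By Lemmas A.1(ii) and A.2(iii)–(iv), both $\sum_ts_t^2$ and $\sum_t\mathbb E_{t-1}s_t^2$ differ from $\sum_t\iota_t$ by an amount $\prec v/L^4$. Lemma A.1(i) then gives $(\mathbb M_n^\top\delta)^2\le3(\log n)^{3/2}v$ w.o.p. By (R2), and since $v\le2|\delta|^2_{\mathbb H_n}$ on $\mathcal I_n$, the first claim in (i) follows.

On $\mathcal I_n$, the ellipsoid $\{|\delta|_{\mathbb H_n}\le c\lambda_n^{1/2}\}$ lies within the ball $\{\|\delta\|\le c\}$. For small $c$, (3.1) gives on this ellipsoid

$$\mathcal L_n(\omega_0+\delta)-\mathcal L_n(\omega_0)\le\sqrt8\,(\log n)^{3/4}|\delta|_{\mathbb H_n}-\tfrac14|\delta|_{\mathbb H_n}^2.$$

The right side is at most $8(\log n)^{3/2}$. For large $n$ it is negative when $|\delta|_{\mathbb H_n}>\log n$, and at most $-c^2\lambda_n/8$ on the boundary of the ellipsoid. By concavity along rays from $\omega_0$, the last bound extends to all parameter values outside the ellipsoid. The remaining claims follow. ∎
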